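# A Short Proof of the Dini Derivative Inequality for Convex Vector Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:\mathbb R^n\to\mathbb R^m$ be convex with respect to a pointed closed convex cone. Cusano, Fini and La Torre showed that the increments of $f$ dominate its set-valued Dini derivative. We prove this theorem, including the nonemptiness of the derivative, from two instances of convexity and one convergent subsequence. Their second order inclusion and their sufficient optimality condition follow. We also shorten the proof of their second order necessary condition for functions that are differentiable at, and Lipschitz near, the minimum point. An example shows that differentiability alone is not enough there.

*Mathematics Subject Classification:* 90C29, 90C30, 26B25

*Key words:* Cone convexity, Dini derivative, Vector optimization

## 1. Introduction

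Throughout, $C\subset\mathbb R^m$ is a closed convex cone with $C\cap(-C)=\{0\}$, and $a\le_C b$ means $b-a\in C$. A function $f:\mathbb R^n\to\mathbb R^m$ is *$C$-convex* when

$$f(tx+(1-t)y)\le_C tf(x)+(1-t)f(y)\qquad(x,y\in\mathbb R^n,\ 0<t<1).$$

This is the convention used in the proofs of Cusano, Fini and La Torre [7]. The opposite sign in their opening definition is a misprint.

We regard Theorem 4.1 of [7] as the main theorem of that paper, since all its other results on convex functions derive from it. It states that a $C$-convex function satisfies

$$f(x)-f(x_0)\in f'_D(x_0;x-x_0)+C,$$

where $f'_D$ is the set of cluster points of the difference quotient. The difficulty is to show that this set is not empty. The proofs known to us obtain this from one of two stronger theorems.

- **Local Lipschitz continuity.** The proof in [7] quotes from Luc, Tan and Tinh [10] the theorem that $C$-convex functions are locally Lipschitz. Cobzaş [6] gives a streamlined treatment of such results, based on monotone slopes and normal cones.
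- **Directional differentiability.** This goes back to Valadier [12]; see also [4] and the detailed proof in [1]. One first shows that the difference quotient is monotone and bounded below in the order. One then needs either a convergence theorem for monotone order bounded families, or a scalarization together with the fact, obtained by separation, that the dual cone spans the space.

The proof in Section 4 needs neither theorem. It takes a limit of secant directions of the graph, which exists for every function, and observes that pointedness prevents the limit from being vertical. It uses no continuity of $f$, monotone convergence, dual cone or normality constant. The only theorem invoked is that of Bolzano and Weierstrass.

Both ingredients are classical. The two convexity inequalities are instances of the three chord inequality [6, Proposition 3.1]. Normalizing and passing to a limit is the standard device for treating directions at infinity [11, Chapter 3], and it is also a usual way to prove that order intervals in $\mathbb R^m$ are bounded. The simplification lies in applying it directly to the graph, so that no intermediate result is needed. We claim no novelty for the device itself.

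Section 5 also treats [7, Theorem 5.2], the principal optimality condition of that paper. There we must add a regularity hypothesis, because the statement as printed is false.

**Definition 1.1.** Let $X\subset\mathbb R^n$. A point $x_0\in X$ is a *weak minimum point* of $f$ on $X$ if $f(x)-f(x_0)\notin-\operatorname{int}C$ for every $x\in X$. It is a *local weak minimum point* if this holds for every $x\in X$ near $x_0$.

## 2. The First Order Generalized Derivative

**Definition 2.1.** The *Dini derivative* of $f:\mathbb R^n\to\mathbb R^m$ at $x_0$ in the direction $u$ is

$$f'_D(x_0;u)=\left\{l\in\mathbb R^m:\ \frac{f(x_0+t_ku)-f(x_0)}{t_k}\to l\ \text{ for some } t_k\downarrow0\right\}.$$

If $f$ is differentiable at $x_0$, this set is $\{\nabla f(x_0)u\}$. It can be empty even for a continuous function: $f(x)=\sqrt{|x|}$ has $f'_D(0;1)=\emptyset$.

## 3. The Parabolic Second Order Generalized Derivative

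The following set-valued form of the derivative of Ben-Tal and Zowe [2] is taken from [7, Definition 3.1].

**Definition 3.1.** Let $f$ be differentiable at $x_0$ and let $d,w\in\mathbb R^n$. Put

$$h(t;d,w)=2t^{-2}\left[f\left(x_0+td+\tfrac12t^2w\right)-f(x_0)-t\nabla f(x_0)d\right].$$

Then $D^2f(x_0)(d,w)$ is the set of all limits in $\mathbb R^m$ of sequences $h(t_k;d,w)$ with $t_k\downarrow0$.

**Remark 3.1.** We always write the first order direction first. In [7, Theorem 5.2] the arguments are listed in the opposite order, as its proof shows. The set written there as $D^2f(x_0)(d+w,d)$ is our $D^2f(x_0)(d,d+w)$.

## 4. First and Second Order Properties of Convex Vector Functions

The results of this section carry the same numbers as in [7]. We begin with the main theorem.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C$-convex and let $x_0,x\in\mathbb R^n$. Then $f'_D(x_0;x-x_0)$ is nonempty, and each of its elements $l$ satisfies $l\le_C f(x)-f(x_0)$. In particular,*

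$$f(x)-f(x_0)\in f'_D(x_0;x-x_0)+C.$$

*Proof.* The function $g(t)=f(x_0+t(x-x_0))-f(x_0)$ is $C$-convex and $g(0)=0$. For $0<t<1$, convexity at the point $0$ of $[-1,t]$ and at the point $t$ of $[0,1]$ gives, respectively, the two inequalities

$$-t\,g(-1)\le_C g(t)\le_C t\,g(1).\tag{4.1}$$

Since $C$ is closed, the second one shows that every cluster point $l$ of $g(t)/t$ as $t\downarrow0$ satisfies $l\le_C g(1)=f(x)-f(x_0)$.

To find such a point, choose $t_k\downarrow0$ so that the unit vectors

$$\frac{(t_k,g(t_k))}{\|(t_k,g(t_k))\|}\in\mathbb R\times\mathbb R^m$$

converge to a unit vector $(\lambda,v)$. Dividing (4.1) by these norms and passing to the limit, we get

$$-\lambda\,g(-1)\le_C v\le_C\lambda\,g(1).$$

If $\lambda=0$, then $v\in C\cap(-C)=\{0\}$, which is impossible because $(\lambda,v)$ is a unit vector. Hence $\lambda\neq0$ and $g(t_k)/t_k\to v/\lambda$. $\square$

**Remark 4.1.** The proof does not use the convexity of $C$, nor therefore the transitivity of $\le_C$. It applies to every closed cone with $C\cap(-C)=\{0\}$.

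**Remark 4.2.** Directional differentiability now becomes a consequence of the theorem. Put $u=x-x_0$. If $l\in f'_D(x_0;u)$ and $t>0$, then $tl\in f'_D(x_0;tu)$, so Theorem 4.1 gives $l\le_C g(t)/t$. Thus $l\le_C l'$ for any $l,l'\in f'_D(x_0;u)$, and by pointedness this set is a singleton $\{l\}$. The sequence in the proof can be extracted from any given sequence decreasing to $0$. Hence $g(t)/t\to l$ as $t\downarrow0$.

The next two results are deduced as in [7].

**Corollary 4.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C$-convex and differentiable at $x_0$. Then $\nabla f(x_0)(x-x_0)\le_C f(x)-f(x_0)$ for every $x\in\mathbb R^n$.*

*Proof.* Take $l=\nabla f(x_0)(x-x_0)$ in Theorem 4.1. $\square$

**Theorem 4.3.** *Under the hypotheses of Corollary 4.2, $D^2f(x_0)(x-x_0,0)\subset C$ for every $x\in\mathbb R^n$.*

*Proof.* Corollary 4.2, applied to the point $x_0+t(x-x_0)$, gives $h(t;x-x_0,0)\in C$ for all $t>0$. The claim follows because $C$ is closed. $\square$

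## 5. Optimality Conditions

We turn to the minimization of $f$ over a set $X\subset\mathbb R^n$. Put $N=\mathbb R^m\setminus(-\operatorname{int}C)$. This set is closed and invariant under multiplication by positive scalars. Since $\operatorname{int}C+C\subset\operatorname{int}C$, we also have

$$N+C\subset N.\tag{5.1}$$

**Definition 5.1.** Given $x_0\in X$ and $d,w\in\mathbb R^n$, consider the following property of a sequence $s_k\downarrow0$:

$$\text{there exist } w_k\to w \text{ such that } x_k:=x_0+s_kd+\tfrac12s_k^2w_k\in X.\tag{5.2}$$

We write $w\in T^2(X,x_0,d)$ if some sequence has this property, and $w\in T^{ii}(X,x_0,d)$ if every sequence has it.

Comparing feasible points with a parabola is the standard way to obtain necessary conditions involving these sets; for vector problems see [3, 9]. In [7] the two are compared at the same parameter value. This leaves a discrepancy of order $t^2$, which is handled by expanding $f$ about a moving point. A change of parameter reduces the discrepancy to $o(t^2)$, so the expansion is not needed. The same change of parameter underlies the known invariance of second order tangent sets under translation along $d$; see [5, 8] for the theory of these sets.

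**Theorem 5.1** (cf. [7, Theorem 5.2]). *Let $x_0$ be a local weak minimum point of $f$ on $X$. Assume that $f$ is differentiable at $x_0$ and Lipschitz near $x_0$, and let $\nabla f(x_0)d\in-C$.*

1. *If $w\in T^{ii}(X,x_0,d)$, then $D^2f(x_0)(d,d+w)\cap(-\operatorname{int}C)=\emptyset$.*
2. *If $w\in T^2(X,x_0,d)$, and $\nabla f$ exists and is Lipschitz near $x_0$, then $D^2f(x_0)(d,d+w)\not\subset-\operatorname{int}C$.*

*Proof.* The relation $s_k=t_k+\frac12t_k^2$ is a one-to-one correspondence between sequences $t_k\downarrow0$ and sequences $s_k\downarrow0$. Suppose that $s_k$ satisfies (5.2), and put

$$p_k=x_0+t_kd+\tfrac12t_k^2(d+w)=x_0+s_kd+\tfrac12t_k^2w.$$

Since $s_k/t_k\to1$, we have $x_k-p_k=\frac12(s_k^2w_k-t_k^2w)=o(t_k^2)$. The Lipschitz property of $f$ gives

$$h(t_k;d,d+w)=2t_k^{-2}\left[f(x_k)-f(x_0)-t_k\nabla f(x_0)d\right]+o(1).$$

For large $k$, minimality gives $f(x_k)-f(x_0)\in N$, so the bracket lies in $N$ by (5.1). Hence every cluster point of $h(t_k;d,d+w)$ lies in $N$.

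In case 1 this applies to every sequence $t_k\downarrow0$, which proves the claim.

In case 2 it applies to some sequence. The mean value inequality for $f-\nabla f(x_0)$ gives

$$f(p_k)-f(x_0)=\nabla f(x_0)(p_k-x_0)+O(\|p_k-x_0\|^2)=t_k\nabla f(x_0)d+O(t_k^2).$$

Thus $h(t_k;d,d+w)$ is bounded, and so it has a cluster point in $D^2f(x_0)(d,d+w)\cap N$. $\square$

**Remark 5.1.** In [7] the direction is taken in $D_\le(f,x_0)\cap T(X,x_0)$, where $T(X,x_0)$ is the contingent cone. The set $D_\le(f,x_0)$ is not defined there, and the proof uses it in the sense $\{d:\nabla f(x_0)d\in-C\}$. Theorem 5.1 covers all these directions.

Part 2 assumes no more than [7] does, since a function with a locally Lipschitz gradient is locally Lipschitz. For part 1, [7] states no regularity beyond the differentiability needed to define $D^2f$. Its proof, however, uses a uniform remainder at the points $p_k$ and replaces $\nabla f(p_k)d$ by $\nabla f(x_0)d$. These steps are justified when $\nabla f$ exists near $x_0$ and is continuous at $x_0$, which implies our hypothesis.

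The next example shows that part 1 can fail for an everywhere differentiable function.

**Example 5.1.** Let $C=\mathbb R_+$, $X=\{(a,a^3):a\in\mathbb R\}$, $x_0=(0,0)$ and

$$f(a,b)=\begin{cases}-a^2\cos(\pi b/a^3),&a\ne0,\\0,&a=0.\end{cases}$$

The function is smooth where $a\neq0$. Since $|f(a,b)|\le a^2$, it is differentiable with zero gradient where $a=0$. On $X$ it equals $a^2$, so $x_0$ is a minimum point.

Take $d=(1,0)$ and $w=0$. The identity $(s,s^3)=sd+\frac12s^2(0,2s)$ shows that $w\in T^{ii}(X,x_0,d)$. Nevertheless $h(t;d,d+w)=-2(1+t/2)^2$, so

$$D^2f(x_0)(d,d+w)=\{-2\}\subset-\operatorname{int}C.$$

We end with the sufficient condition of [7, Theorem 5.3]. The deduction is the one given there, and it does not need the assumption that $X$ is star shaped.

**Theorem 5.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be $C$-convex and let $x_0\in X$. If $f'_D(x_0;x-x_0)\subset N$ for every $x\in X$, then $x_0$ is a weak minimum point of $f$ on $X$.*

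*Proof.* By Theorem 4.1 and (5.1), $f(x)-f(x_0)\in N+C\subset N$ for every $x\in X$. $\square$
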